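# Memorization Capacity of Deep Attention Depends on Who Attends to the Query

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention layer with $H$ heads and context size $n$ can memorize $\Omega(Hn)$ examples, whether it uses self-attention or cross-attention. We show that in deeper networks the type of attention decides the capacity. For attention-only networks with $L\ge2$ layers and unrestricted width, we determine up to absolute constants how many real labels can be memorized on every set of inputs with distinct queries. The answer is $(nHL)^2$ for cross-attention, $n^2H\binom{H+2}{2}^{L-1}$ for causal attention, and $n^2H(H+1)^{2L-2}$ for bidirectional attention. Causal masking therefore costs a factor exponential in the depth. No increase in width recovers this factor, but one blank token placed after the query does. The gap persists for binary labels and bounded weights.

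## 1 Introduction

Transformers use attention in three common ways. A query can read a separate context (cross-attention), read a prefix and itself (causal attention), or exchange information with the context in both directions (bidirectional attention). These variants have the same parameters. Can they store the same amount of data?

Memorization capacity makes the question precise by counting the examples to which a model can assign arbitrary labels. Mahdavi, Liao and Thrampoulidis (2024) studied it for attention without feed-forward layers. Under linear-independence assumptions, they proved that one layer with head dimension at least $n$ memorizes $H(n-1)+1$ examples. Their bound does not grow with the width, and it treats self-attention and cross-attention alike. They left deeper networks and general upper bounds open.

We determine how far such a width-independent bound can be improved by depth. Our contributions are the following.

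- We prove matching upper and lower bounds for every depth $L\ge2$. They depend on the mask only through whether the query is attended to by no token, by itself alone, or also by another token. With one head, the three capacities grow as $L^2$, $3^L$ and $4^L$.
- Our constructions need only distinct queries. Our upper bounds hold at every width, on inputs that satisfy the assumptions of Mahdavi et al.
- One pause token gives a causal network the capacity of a bidirectional one, up to a constant.
- The separation does not rely on infinite precision. There are binary tasks that bidirectional networks memorize with weights polynomial in the number of examples, while causal networks of the same depth need weights doubly exponential in $L$.

## 2 Related Work

**Memorization in Transformers.** The closest work is Mahdavi et al. (2024), whose Proposition 2 identifies shared contexts as the hard inputs for one layer. Our upper bounds use inputs of the same kind. Dana et al. (2025) memorize $Hd_h+d$ associations with one attention layer of width $d$ and head dimension $d_h$, using trainable embeddings. Kim et al. (2023), Kajitsuka and Sato (2025) and Alcalde et al. (2025) treat deep Transformers, and their constructions use feed-forward layers. Marcotte and Bruna (2026) study universal interpolation by deep residual self-attention.

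**Depth, masks and pause tokens.** Dong et al. (2021) expand an attention network into $(H+1)^L$ paths, and our upper bounds start from this expansion. Levine et al. (2020) compare depth and width for attention without softmax. Chen et al. (2024) separate encoders from decoders whose width and precision are small relative to the sequence length. Our separation holds at every width and already for four tokens. Goyal et al. (2024) suggest that pause tokens let a model exploit parameters that it otherwise cannot use. Pfau et al. (2024) and London and Kanade (2025) study the expressive power gained from a growing number of such tokens. We quantify the gain in capacity from a single one.

**Proof techniques.** We pass from a full-rank Jacobian to arbitrary labels by rescaling, as do Zhang et al. (2021) and Madden and Thrampoulidis (2024). The latter also bound capacity by the dimension of a smooth parametrization. Our result for binary labels uses a counting argument in the manner of Shannon (1949).

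## 3 Problem Setup

**Notation.** We write $[n]=\{1,\dots,n\}$ and $B=\binom{H+2}{2}$. Matrix norms are operator norms unless marked otherwise.

An example consists of a query token $x_0\in\mathbb R^d$, context tokens $x_1,\dots,x_n\in\mathbb R^d$, and a label $y\in\mathbb R$. A training set has $T$ examples, indexed by $t$. A *mask* assigns to each position $i$ the set $N(i)\subseteq\{0,\dots,n\}$ to which it attends. The query attends to the whole context, and each context token attends at least to itself.

A network of width $D$ first forms the matrix $X_0$ with rows $(W_Ex_i+p_i)^\top$, where $W_E\in\mathbb R^{D\times d}$ is a trainable embedding and the $p_i$ are positional encodings. For $\ell\in[L]$ and $h\in[H]$ it then computes

$$
A_{\ell h}=\operatorname{Softmax}_N\!\big(X_{\ell-1}W_{\ell h}X_{\ell-1}^\top\big),\qquad
X_\ell=X_{\ell-1}+\sum_{h=1}^H A_{\ell h}X_{\ell-1}V_{\ell h},\qquad
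\hat y=(X_Lw)_0 .
$$

The softmax in row $i$ is taken over $N(i)$. The matrices $W_{\ell h},V_{\ell h}\in\mathbb R^{D\times D}$ are the query–key and value–output products, and their rank is unrestricted. The network *memorizes* a training set if $\hat y^{(t)}=y^{(t)}$ for all $t$.

Our constructions work with any fixed, linearly independent positional encodings. Our upper bounds allow arbitrary ones, including zero or trained encodings.

**Definition 1 (Mask types).** A mask is of *cross* type if no position attends to the query. It is of *causal* type if only the query does. It is of *bidirectional* type if the query and at least one context token do.

For instance, a decoder whose last token is the query has causal type, and a Vision Transformer has bidirectional type. When $L=1$, these two types compute the same predictions.

## 4 Main Results

We use a weak assumption for the lower bound on capacity and a strong one for the upper bound.

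**Assumption 1.** The $T$ queries are distinct.

**Assumption 2.** Any $n+1$ of the queries are linearly independent, and the $n+1$ tokens of each example are linearly independent.

Assumption 2 combines the Kruskal-rank and context-rank assumptions of Mahdavi et al.

**Theorem 1.** *Let $n\ge3$, $H\ge1$ and $L\ge2$. According to the type of the mask, put*

$$
\Phi=\begin{cases}
(nHL)^2&\text{(cross)},\\[2pt]
n^2H\binom{H+2}{2}^{L-1}&\text{(causal)},\\[2pt]
n^2H(H+1)^{2L-2}&\text{(bidirectional)}.
\end{cases}
$$

*(a) If $T\le\Phi/648$, every training set satisfying Assumption 1 can be memorized. Any width $D\ge n+3+nHL$ suffices for cross type, and any width $D\ge n+4+3\lceil2\sqrt{T/H}\rceil$ suffices for the other types.*

*(b) If $T>50\Phi$ and $d>n$, there are $T$ inputs satisfying Assumption 2 on which almost every label vector is memorized by no network of any width.*

Three consequences illustrate the theorem.

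1. Two layers memorize order $(Hn)^2$ examples with cross-attention and order $H(Hn)^2$ with self-attention.
2. Up to constants, each further layer multiplies the advantage of bidirectional over causal attention by $2(H+1)/(H+2)$, which lies between $4/3$ and $2$.
3. Fix a width $D\ge2n+8$. Memorizing a small constant times $HD^2$ examples takes depth $\log_\beta(D^2/n^2)+O(1)$, where $\beta=B$ for causal and $\beta=(H+1)^2$ for bidirectional attention.

The rates have a simple source. A token that attends to itself can multiply its features by any of its $H$ self-attention weights, or by $1$ through the skip connection. A logit is bilinear in the features of two tokens. If the two tokens have different weights, each layer offers $(H+1)^2$ products. If only the query varies with the example, both factors use the same weights, and only $\binom{H+2}{2}$ products are distinct.

### 4.1 Proof of Theorem 1(a)

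The proof has three steps. We first design attention weights that behave as independent variables on the training set. We then make the Jacobian of the predictions span a large space of polynomials in these variables. Finally, we solve for the labels.

After a change of basis, $p_0,\dots,p_n$ are the first standard basis vectors. Choose $a\in\mathbb R^d$ so that the numbers $s_t=\langle a,x_0^{(t)}\rangle$ are distinct, and let the embedding write $\sigma_i=\langle a,x_i\rangle$ into the next coordinate. No head writes to these $n+2$ coordinates. All other coordinates start at zero. A subscript $i$ on a coordinate denotes its value at position $i$.

Because of the position coordinates, the logit from $i$ to $j$ can contain an arbitrary constant $c_{ij}$. It can also contain any linear function of token $i$ whose coefficients depend on $j$. Setting some $c_{ij}=-\infty$ *restricts* row $i$ to a nonempty subset of $N(i)$. We use restricted rows for now and remove the infinities in Step 3. Rows that we do not describe play no role. We call position $n$ the *sink*.

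*Step 1. Gates.* Let $\lambda$ be a large parameter. A *gate* of frequency $\omega>0$ is an attention weight $\gamma(t)$ such that

$$
\gamma(t)\sim\kappa\,e^{\omega(s_t-\lambda)}\qquad(\lambda\to\infty)
$$

for every $t$, with a constant $\kappa>0$. Each gate below receives its own frequency, and we choose the frequencies linearly independent over $\mathbb Q$.

**Lemma 1.** *Let $\mathcal P$ be a space of real polynomials with one variable for each gate. If $\dim\mathcal P\ge T$ and $\lambda$ is large enough, evaluation on the $T$ examples maps $\mathcal P$ onto $\mathbb R^T$.*

*Proof.* Define the frequency of a monomial as the sum of the frequencies of its factors. Distinct monomials have distinct frequencies. Gaussian elimination gives $f_1,\dots,f_T\in\mathcal P$ whose lowest frequencies $\Omega_1,\dots,\Omega_T$ are distinct. As $\lambda\to\infty$, the evaluation vector of $e^{\Omega_r\lambda}f_r$ tends to a nonzero multiple of $(e^{\Omega_rs_t})_t$. These $T$ vectors are independent, because by Rolle's theorem a nonzero combination of $T$ real exponentials has at most $T-1$ real zeros. ∎

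We use three kinds of heads. In the first two, the sink is restricted to itself.

- A **source head** restricts row $0$ to $[n]$, with logit $\omega_j(s_t-\lambda)$ at each $j<n$ and logit $0$ at the sink. The weights on $1,\dots,n-1$ are gates. The values read the position coordinates $1,\dots,n-1$. The head can therefore add any linear combination of its gates to any free coordinate of the query, while adding zero at the sink.

- A **product head** restricts row $0$ to $\{0,n\}$, with logits $0$ and $-\omega(s_t-\lambda)$. The weight on $0$ is a gate. The value matrix is diagonal. If a coordinate vanishes at the sink, a layer of product heads keeps it zero there and multiplies its value at the query by $1+\sum_hv_h\gamma_h$. The $v_h$ can be chosen separately for each coordinate.

- A **storage head** uses disjoint pairs $(j,j')$ of positions that do not cover $N(0)$. In row $0$, both members of a pair get the logit $\omega_j(s_t-\lambda)$, and unpaired positions get $0$. The common weight $\gamma_j$ of a pair is a gate. We then add to each logit a term $g_j$ that is linear in free parameters $C$. The head writes $\sum_{(j,j')}(A_{0j}-A_{0j'})$ to an output coordinate that no head reads. This sum vanishes at $C=0$, and its linear term in $C$ is

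$$
\sum_{(j,j')}\gamma_j\,(g_j-g_{j'}). \tag{1}
$$

*Step 2. The rank of the Jacobian.* In each construction, the sum of (1) over all storage heads is a polynomial in the gates. Let $\mathcal P$ be the space of these polynomials as $C$ varies. We show that $\dim\mathcal P\ge T$.

**Cross type.** Fill the first $\lfloor L/2\rfloor$ layers with source heads, and write each gate to its own coordinate. Fill the remaining layers with storage heads, each having $\lfloor(n-1)/2\rfloor$ pairs. In each pair, let $g_j$ be an arbitrary linear combination of the stored gates and let $g_{j'}=0$. Then $\mathcal P$ contains every product of a source gate and a storage gate, so

$$
\dim\mathcal P=H^2(n-1)\Big\lfloor\frac{n-1}2\Big\rfloor\Big\lfloor\frac L2\Big\rfloor\Big\lceil\frac L2\Big\rceil\ \ge\ H^2\cdot\frac{3n^2}{16}\cdot\frac{2L^2}{9}=\frac\Phi{24}.
$$

For the other types, we keep the width of order $n+\sqrt{T/H}$ by storing generic products of linear forms. The following lemma is proved in Appendix A.

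**Lemma 2.** *Consider $r$ disjoint groups of variables. Group $\ell$ is either* shared, *with $N_\ell\ge2$ variables available to both $\phi$ and $\psi$, or* split, *with $N_\ell$ variables for $\phi$ and $N_\ell$ others for $\psi$. Put $Q_\ell=\binom{N_\ell+1}{2}$ or $Q_\ell=N_\ell^2$, respectively, and $Q=\prod_\ell Q_\ell$. Let each of $\phi^1,\dots,\phi^K,\psi^1,\dots,\psi^K$ be a product of $r$ linear forms, one in its variables from each group. For almost all real coefficients,*

$$
\dim\operatorname{span}\{\phi^a\psi^b:a,b\in[K]\}\ \ge\ \big(K^{-1}+Q^{-1/2}\big)^{-2}\ \ge\ \tfrac14\min(K^2,Q).
$$

In a factor $1+\sum_hv_h\gamma_h$, we count the constant $1$ as one of the variables. This does not change the dimension, since the products are homogeneous in each set of variables and each factor can be rescaled.

Put $K=\lceil2\sqrt{T/H}\rceil$ and $m=H(n-1)$. Reserve two blocks $\phi,\psi$ of $K$ coordinates each.

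**Causal type.** Layer 1 consists of source heads. It writes generic linear forms in its $m$ gates into $\phi_0$ and $\psi_0$. Layers $2,\dots,L-1$ consist of product heads with generic coefficients. Both blocks remain zero at the sink.

Layer $L$ consists of storage heads, each with the single pair $(0,n)$. Head $h$ adds $\phi_i^\top C_h\psi_j$ to the logit from $i$ to $j$. By (1), $\mathcal P$ is spanned by the polynomials $\gamma_h\phi_0^a\psi_0^b$, where $\gamma_h$ is the gate of storage head $h$. All groups are shared, so Lemma 2 gives

$$
\dim\mathcal P\ge\tfrac H4\min(K^2,Q) \tag{2}
$$

with $Q=\binom{m+1}{2}B^{L-2}$. The same construction serves for bidirectional type when $L=2$.

**Bidirectional type, $L\ge3$.** Relabel the context so that position $1$ attends to the query, and call it the *relay*. We move $\psi$ to the relay, where it receives its own gates. Reserve a third block $\chi$ of $K$ coordinates and one more coordinate $\tau$.

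*Layer 1* is as before, except that it writes to $\chi$ in place of $\psi$. Row $1$ is restricted to $\{0\}$, and one head also copies $\sigma$ to $\tau$. Afterwards $\chi_1=0$ and $\tau_1=s_t$.

From now on we restrict row $1$ to $\{0,1\}$ and use $\tau$ to give it the logits $0$ and $\pm\omega(s_t-\lambda)$. The sign determines which of its two weights is a gate. This is compatible with a product head, because the variable logit of row $0$ is on key $n$, which row $1$ ignores, and that of row $1$ is on key $1$, which row $0$ ignores.

*Layer 2.* Let $N_2=\lceil H/2\rceil$. Use $N_2-1$ product heads acting on $\phi$. In $N_2$ further heads, restrict rows $0$ and $n$ to the sink, and let the relay's weight on the query be a gate. These heads map $\chi$ diagonally into $\psi$. Each coordinate of $\psi_1$ becomes the corresponding coordinate of $\chi_0$ times a generic linear form in $N_2$ new gates. Moreover $\psi_0=\psi_n=0$.

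*Layers $3,\dots,L-1$* consist of product heads acting on $\phi$ and $\psi$, in which the relay's weight on itself is a second gate $\gamma'_h$. They preserve $\phi_n=\psi_0=\psi_n=0$. Hence they multiply each coordinate of $\phi_0$ by a generic $1+\sum_hv_h\gamma_h$, and each coordinate of $\psi_1$ by a generic $1+\sum_hv'_h\gamma'_h$.

*Layer $L$* is as in the causal case, with the pair $(1,n)$. Now $\mathcal P$ is spanned by the polynomials $\gamma_h\phi_0^a\psi_1^b$. Only the first group is shared, so (2) holds with

$$
Q=\binom{m+1}{2}\Big\lceil\frac H2\Big\rceil^2(H+1)^{2(L-3)}.
$$

We have $\binom{m+1}{2}\ge n^2(H+1)^2/18$, $\lceil H/2\rceil\ge(H+1)/3$ and $(H+1)^2\ge B$. Thus $HQ\ge\Phi/162\ge4T$ for both types. Since also $HK^2\ge4T$, inequality (2) gives $\dim\mathcal P\ge T$.

*Step 3. Solving for the labels.* Let $F(C)\in\mathbb R^T$ list the output coordinate of the query on all examples. By Lemma 1, we can fix $\lambda$ so that the derivative $F'(0)$ is onto.

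Replace each $c_{ij}=-\infty$ by a large negative number. The layers converge to their restricted versions uniformly on compact sets, so $F'(0)$ remains onto. We still have $F(0)=0$ exactly, because the two members of each pair have equal logits. By the inverse function theorem, the image of $F$ contains a neighborhood of $0$. Given $y\in\mathbb R^T$, solve $F(C)=\varepsilon y$ for a small $\varepsilon>0$, and let $w$ read the output coordinate with weight $1/\varepsilon$. ∎

**Remark 1.** If the examples are distinct but some queries coincide, as with a "[CLS]" token, one extra layer restores what the proof needs. Give that layer generic constant logits, and let it add a generic multiple of $\sum_jA_{0j}\sigma_j$ to $\sigma_0$. For generic $a$, the resulting numbers are distinct.

### 4.2 Tightness of the lower bound

When the context is shared, the predictions depend on the weights through a number of coefficients that is independent of the width.

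**Proposition 1.** *Let $n\ge3$ and $L\ge2$. Suppose all examples share their context and the queries lie in a subspace of dimension $k$. Put $\nu=n+k+1$. There is a smooth map $G:\mathbb R^P\to\mathbb R^T$ whose image contains the predictions of all networks of all widths, where*

$$
P\le\begin{cases}
(\nu HL)^2&\text{(cross)},\\
(H+6)\,\nu^2B^{L-1}&\text{(causal)},\\
2H\nu^2(H+1)^{2L-2}&\text{(any mask and any read-out position)}.
\end{cases}
$$

*Proof.* Let $e\in\mathbb R^k$ be the coordinates of the query in the subspace.

**Causal type.** No context token attends to the query, so the context states do not depend on the example. Write $\theta_{\ell hj}=(A_{\ell h})_{0j}$ and define sets of formal monomials by

$$
\mathcal F_0=\{1,e_1,\dots,e_k\},\qquad
\mathcal F_\ell=\{1,\theta_{\ell10},\dots,\theta_{\ell H0}\}\cdot\mathcal F_{\ell-1}\ \cup\ \{\theta_{\ell hj}:h\in[H],\,j\in[n]\}.
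$$

By induction, the state of the query after layer $\ell$ is a combination of the monomials in $\mathcal F_\ell$, with coefficient vectors that do not depend on the example.

In a head of layer $\ell+1$, each of the $n$ logits from the query to the context is therefore a combination of $\mathcal F_\ell$. The logit from the query to itself is a combination of $\mathcal F_\ell\cdot\mathcal F_\ell$. The prediction is a combination of $\mathcal F_L$. Given $e$ and the scalar coefficients of all these combinations, we can compute the weights $\theta$ layer by layer, and then the prediction. This defines $G$. With $f_\ell=|\mathcal F_\ell|$ and $q_\ell=|\mathcal F_\ell\cdot\mathcal F_\ell|$, the number of coefficients is

$$
P=H\sum_{\ell=0}^{L-1}(q_\ell+nf_\ell)+f_L .
$$

The recursion $f_\ell=(H+1)f_{\ell-1}+Hn$ gives $f_\ell+n=\nu(H+1)^\ell$. In particular, $q_0\le\nu^2$ and $q_1\le\binom{f_1+1}{2}\le\nu^2B$. The set $\{1,\theta_{\ell10},\dots,\theta_{\ell H0}\}$ has exactly $B$ pairwise products, so $q_\ell\le Bq_{\ell-1}+Hnf_\ell$. Dividing by $B^\ell$ and summing gives

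$$
\frac{q_\ell}{B^\ell}\le\nu^2\Big(1+H\sum_{j\ge2}\Big(\frac2{H+2}\Big)^j\Big)=\nu^2\,\frac{H+6}{H+2}.
$$

Since $B-1=H(H+3)/2$, we obtain

$$
H\sum_{\ell<L}q_\ell\le\frac{(H+6)(H+1)}{H+3}\,\nu^2B^{L-1}\le(H+4)\,\nu^2B^{L-1}.
$$

The remaining terms of $P$ total at most $\nu^2(H+1)^L\le2\nu^2B^{L-1}$.

**Cross type.** The same argument applies without the weights $\theta_{\ell h0}$ and the self-logits. Now $f_\ell=k+1+\ell Hn$, so $P\le(LHn+1)f_L\le(\nu HL)^2$.

**Any mask.** Let $\delta_0$ be the indicator vector of position $0$, and define

$$
Z_0=[\,I_{n+1},\ \delta_0e^\top],\qquad Z_\ell=[\,Z_{\ell-1},\ A_{\ell1}Z_{\ell-1},\ \dots,\ A_{\ell H}Z_{\ell-1}].
$$

The matrix $Z_\ell$ has $\nu(H+1)^\ell$ columns. By induction, $X_\ell=Z_\ell U_\ell$ for a matrix $U_\ell$ that does not depend on the example. Each logit matrix in layer $\ell+1$ thus has the form $Z_\ell MZ_\ell^\top$, and the prediction is an entry of $Z_Lu$ for some vector $u$. The matrices $M$ and the vector $u$ determine the predictions smoothly. They have

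$$
H\nu^2\sum_{\ell<L}(H+1)^{2\ell}+\nu(H+1)^L\le2H\nu^2(H+1)^{2L-2}
$$

entries in total. ∎

*Proof of Theorem 1(b).* Take the first $n$ standard basis vectors as the context, and take $(t,t^2,\dots,t^{n+1},0,\dots,0)$ as the $t$-th query. Assumption 2 holds. Here $\nu=2n+2\le8n/3$, so $P\le50\Phi<T$ for each type. The image of a smooth map $\mathbb R^P\to\mathbb R^T$ with $P<T$ has measure zero. ∎

**Remark 2.** For causal type, the proofs also give the leading constant. Let $K\to\infty$ in Lemma 2 and take $k=1$ in Proposition 1. The capacity under Assumption 1 then lies between $H\binom{H(n-1)+1}{2}B^{L-2}$ and $(H+6)(n+2)^2B^{L-1}$. It is therefore $(1+o(1))\Phi$ as $n,H\to\infty$, uniformly in $L\ge2$.

**Remark 3.** With hard attention, there are finitely many possibilities for $Z_L$ on each example. The predictions then lie in finitely many subspaces of dimension at most $\nu(H+1)^L$. Fully saturated heads thus reach neither of the two exponential rates for real labels.

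### 4.3 One pause token closes the gap

A *pause token* is an additional position with zero input. It attends to all positions, no other position attends to it, and the prediction is read from it. In a decoder, it is a blank token appended after the query.

**Proposition 2.** *For $L\ge3$, a causal-type network with one pause token satisfies both parts of Theorem 1 with $\Phi=n^2H(H+1)^{2L-2}$. The width in part (a) increases by one.*

*Proof.* For (b), use the same inputs and the last case of Proposition 1, counting the pause token as a shared context token. Then $\nu=2n+3\le3n$ and $P\le18\Phi$.

For (a), use the bidirectional construction with the pause token as the relay. Its first $L-1$ layers apply unchanged: the source heads read the ordinary context, and no other head needs the query to attend to the relay.

In layer $L$, place the storage heads in the row of the pause token, with the pair $(0,n)$ and with gates computed from $\tau$. Add $\phi_j^\top C_h\psi_i$ to the logit from $i$ to $j$. Formula (1) gives the same space $\mathcal P$, and Step 3 is unchanged. ∎

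By Proposition 1, further pause tokens cannot increase the base of the exponential.

### 4.4 Binary labels and bounded weights

Theorem 1 concerns exact real labels and does not bound the weights. The separation between causal and bidirectional attention needs neither feature.

Define the *size* of a network as the largest norm among $W_E$, $W_{\ell h}$, $V_{\ell h}$, $w$ and $p_i$. A network *fits* $y\in\{\pm1\}^T$ if $y^{(t)}\hat y^{(t)}\ge1$ for all $t$.

**Theorem 2.** *Let $n\ge3$ and $L\ge2$. Let the context tokens be zero, and let the queries be the $T=(H+1)^{2L-2}$ points of $\{0,\dots,H\}^{2L-2}$.*

*(a) With a bidirectional mask, or with a causal mask and one pause token, every labeling is fit by a network of depth $L$, width $O(n+\sqrt T)$ and size $(nT)^{O(1)}$, with orthonormal positional encodings.*

*(b) Let $L'\ge2$, $R\ge2$ and $\nu=n+2L-1$. Causal networks of depth $L'$, size at most $R$ and arbitrary width fit at most*

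$$
\exp\!\Big(O\big(\nu^2HL'^2B^{L'-1}\log(\nu HR)\big)\Big)
$$

*labelings.*

The proof is in Appendix B. To interpret the bound, fix $n$ and $H$, let $L$ grow, and compare it with the $2^T$ possible labelings. For most labelings, a causal network of the same depth needs

$$
\log R=\Omega\Big(L^{-4}\Big(\frac{2H+2}{H+2}\Big)^{L}\Big),
$$

and a causal network of size $T^{O(1)}$ needs depth $\log_BT-O(\log L)$.

For $H=1$ this is a statement about Boolean functions of an even number $k$ of bits, presented in one token. With a pause token, depth $k/2+1$ and size $2^{O(k)}$ suffice for all of them. Without it, most need depth $k/\log_23-O(\log k)\approx0.63k$ at that size.

## 5 Conclusion and Discussion

We determined the worst-case memorization capacity of deep attention-only networks for three types of masks. The types behave alike in the one-layer bound of Mahdavi et al., but their capacities grow at different rates with depth.

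The results have two limitations. First, the hard inputs carry all their information in the query, and other data may be easier for causal networks. Second, the bounds matter for wide, shallow networks. Once $\Phi$ exceeds the number of parameters, as it does in standard deep models, the parameter count is the stronger upper bound.

It remains open whether the causal rate can be attained with polynomially bounded weights on all well-separated inputs. Masks in which some context tokens cannot attend to themselves also fall outside our classification.

## A Proof of Lemma 2

The claim amounts to the nonvanishing of a minor that is a real polynomial in the coefficients. It therefore suffices to find one complex choice of coefficients. Draw the coefficient vectors of all linear forms independently and uniformly from the complex unit spheres.

Fix a group, and write $N=N_\ell$. For the coefficient vectors $v$ of $\phi^a$ and $v'$ of $\psi^b$, let $\xi_\ell^{ab}$ be the unit vector along $v\otimes v'$ if the group is split. If it is shared, let $\xi_\ell^{ab}$ be the unit vector along $v\otimes v'+v'\otimes v$. We claim that

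$$
\mathbb E\,|\langle\xi_\ell^{ab},\xi_\ell^{a'b'}\rangle|^2\le
\begin{cases}
Q_\ell^{-1}&\text{if }a\ne a'\text{ and }b\ne b',\\
Q_\ell^{-1/2}&\text{if exactly one of }a=a',\ b=b'\text{ holds}.
\end{cases}\tag{3}
$$

For a split group, the two expectations are $N^{-2}$ and $N^{-1}$, as required.

For a shared group, the unitary group acts irreducibly on the symmetric tensors. Schur's lemma gives $\mathbb E\,\xi\xi^*=I/Q_\ell$, which proves the first case.

In the second case, condition on the common vector, which we may take to be the first basis vector. The expectation equals $\operatorname{tr}\Sigma^2$, where $\Sigma$ is the conditional expectation of $\xi\xi^*$. Let $x$ be the squared modulus of the first coordinate of the other vector, so that $\mathbb Ex=1/N$. By unitary invariance in the remaining coordinates, the nonzero eigenvalues of $\Sigma$ are

$$
p=\mathbb E\,\frac{2x}{1+x}\quad\text{(once)}\qquad\text{and}\qquad\frac{1-p}{N-1}\quad(N-1\text{ times}).
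$$

The inequality $2x/(1+x)\ge x$ and Jensen's inequality give $1/N\le p\le2/(N+1)$. The function $p^2+(1-p)^2/(N-1)$ increases on this interval. Hence

$$
\operatorname{tr}\Sigma^2\le\frac{N+3}{(N+1)^2}\le\sqrt{\frac2{N(N+1)}},
$$

where the last inequality is equivalent to $(N-1)^2(N+2)\ge0$. This proves (3).

Up to a nonzero scalar, the polynomial $\phi^a\psi^b$ corresponds to the unit vector $\bigotimes_\ell\xi_\ell^{ab}$. Let $\Gamma$ be the Gram matrix of these $K^2$ vectors. The groups are independent, so (3) gives

$$
\mathbb E\|\Gamma\|_F^2\le K^2+2K^3Q^{-1/2}+K^4Q^{-1}=K^4\big(K^{-1}+Q^{-1/2}\big)^2 .
$$

Choose an outcome at which $\|\Gamma\|_F^2$ is at most its expectation. Since $\operatorname{tr}\Gamma=K^2$, the standard inequality $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\|\Gamma\|_F^2$ (see Alon, 2009) completes the proof. ∎

## B Proof of Theorem 2

### B.1 The construction

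Write the query as $(a,b)$ with $a,b\in\{0,\dots,H\}^{L-1}$. The embedding copies it into coordinates orthogonal to the positional encodings. Let $*$ denote the pause token, or a context token that attends to the query. Relabel the context so that $*\ne n$.

For $\ell<L$, head $h$ of layer $\ell$ has the following logits.

- Row $0$ has $\lambda(a_\ell-h+\frac12)$ on itself and $0$ on the sink.
- Row $*$ has $-\lambda(b_\ell-h+\frac12)$ on the query and $0$ on itself.
- Every other row has $0$ on itself.
- All remaining logits equal $-\lambda/2$.

Each logit is a linear function of the embedded key with coefficients depending on the position of the row, so one matrix realizes them all. Every attention row is within $\eta=2(n+1)e^{-\lambda/2}$ of a one-hot row in $\ell_1$ distance. In the one-hot limit, the query selects itself if $a_\ell\ge h$ and the sink otherwise. Token $*$ selects itself if $b_\ell\ge h$ and the query otherwise.

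Initially, let block $\phi$ consist of the position coordinate of $0$, and let block $\psi$ consist of that of $*$. Each head copies both blocks into fresh coordinates, which join the respective blocks. In the one-hot limit, $\phi_n=\psi_n=\psi_0=0$ throughout. After $L-1$ layers,

$$
\phi_0=(\mathbf 1[a\ge\alpha])_\alpha,\qquad\psi_*=(\mathbf 1[b\ge\beta])_\beta,\qquad\alpha,\beta\in\{0,\dots,H\}^{L-1},
$$

where the inequalities are coordinatewise. Taking finite differences of the labels in all $2L-2$ coordinates gives a matrix $C$ with $\phi_0^\top C\psi_*=y(a,b)$. It has $T$ entries, each of modulus at most $2^{2L-2}\le T$.

For finite $\lambda$, all coordinates of the two blocks lie in $[0,1]$ and are within $L\eta$ of their limits. Every expression $\phi_i^\top C\psi_j$ therefore has modulus at most $T^2$ and is within $2T^2L\eta$ of its limit. Choose $\lambda=O(\log(nT))$ so that this error is at most $1/4$.

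The last layer uses one head. For a bidirectional mask, row $0$ has logits $\phi_0^\top C\psi_j$, and we use the pair $(*,n)$. With a pause token, row $*$ has logits $\phi_j^\top C\psi_*$, and we use the pair $(0,n)$. Subtract $T^2$ from all logits outside the pair, which makes them nonpositive.

The two logits in the pair are within $1/4$ of $y$ and of $0$. The difference of their attention weights thus has the sign of $y$ and modulus at least $1/(4(n+5))$. We write this difference to an output coordinate and read it with weight $4(n+5)$. The width is $O(n+\sqrt T)$, and all norms are $(nT)^{O(1)}$. ∎

### B.2 The counting bound

Use the causal map $G$ of Proposition 1 at depth $L'$, with the query coordinates divided by $H$ so that all variables lie in $[0,1]$.

Initially, the context states and the coefficient vectors of the query state have norm at most $2HR$. Each layer multiplies this bound by at most $1+HR\le2HR$. A monomial has at most $P$ ordered factorizations into two elements of $\mathcal F_\ell$. Hence every scalar coefficient arising from a network of size at most $R$ lies in $[-\Lambda,\Lambda]$, where

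$$
\Lambda=PR\,(2HR)^{2L'+2}.
$$

Put $M=2L'P\Lambda$, and change each coefficient by at most $\delta$ within this interval. Let $\varepsilon_\ell$ be the largest resulting change in an attention weight of the first $\ell$ layers, with $\varepsilon_0=0$.

Each monomial has degree at most $2L'$ in the attention weights. A logit in layer $\ell+1$ therefore changes by at most $P\delta+M\varepsilon_\ell$, and the same bound holds for the prediction when $\ell=L'$. Softmax is $1$-Lipschitz in the maximum norm. By induction, each prediction changes by at most $\delta M^{L'+1}$.

Round all coefficients toward zero to multiples of $\delta=\frac12M^{-(L'+1)}$. This preserves the sign of every prediction of modulus at least $1$. Each rounded coefficient takes at most $M^{L'+2}$ values, so at most $M^{(L'+2)P}$ labelings are fit. The theorem follows from $P\le7H\nu^2B^{L'-1}$ and $\log M=O(L'\log(\nu HR))$. ∎
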